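\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}
\title{A Short Proof of the Demand-Private Transformation for Multiaccess Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multiaccess coded caching, a server with $N$ files broadcasts to $K$ users, and each user reads $L$ consecutive cache-nodes out of $K$ placed on a cycle. For $L<K/2+1$, Liang, Wan, Cheng and Caire proved that a scheme with memory $M'$ can be made demand-private with $2(1-LM'/N)$ extra memory and, up to a header of fixed length, no extra load. The scheme must have an identically uncoded placement with no overlap among $L$ neighbouring cache-nodes, and must deliver the requested files as if they were independent. We give a short proof of this theorem. It uses the keys of Namboodiri and Rajan, and replaces the entropy calculations of the earlier proofs by one observation: a change in one user's demand is cancelled by shifting one random vector, whose key the observer cannot read.
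\end{abstract}

\section{Introduction}
\label{sec-introduction}
Coded caching~\cite{MAN} uses content stored before the demands are known to serve several users with one transmission. To decode, a user cancels the parts of the transmission meant for the others, and for this it is normally told what they requested. Wan and Caire~\cite{WG} formulated the problem of keeping these requests private in the shared-link network. Yan and Tuninetti~\cite{YT}, building on cache-aided linear function retrieval~\cite{LFR}, gave each user a secret random linear combination of the files as a key. The server then delivers the sum of the key and the requested file.

\paragraph*{Multiaccess caching system}
In the model of Hachem et al.~\cite{JHNS}, every cache-node is read by $L$ users, so a key stored in one cache-node is no longer secret. Liang et al.~\cite{LWCC} showed that, for a large class of schemes and $L<K/2+1$, room for two keys per cache-node is enough (Theorem~\ref{th-one} below). We know of two proofs.
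\begin{itemize}
\item In~\cite{LWCC}, the key of~\cite{YT} is encrypted by a one-time pad, and the ciphertext and the pad go to the user's two end cache-nodes. Privacy is derived from the secrecy of the pad, four conditional independence relations, and an eight-step chain of information relations.
\item Namboodiri and Rajan~\cite[Theorem~2]{NR} removed the pads by storing an independent linear combination at each end. This is the closest work to ours, and the simplest earlier proof we know. They note that each of the other users' announced coefficient vectors looks uniform to an observer. Their proof is a twelve-step chain, \cite[(7a)--(7l)]{NR}, which reduces the leakage to two joint conditional entropies of $K-1$ vectors, followed by the evaluation of these entropies.
\end{itemize}
Other ways of placing secrets in shared storage, which work over larger fields, are given by Wu et al.~\cite{WLK} and, for caching with file secrecy, by Fang et al.~\cite{FLLK}. They are not needed here.

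\paragraph*{Contribution and paper organization}
We prove Theorem~\ref{th-one} without computing any entropy or any conditional distribution. The scheme is that of~\cite{NR} with two keys per user, and we claim no novelty for it. The simplification is in the proof of privacy, which is the only part of the theorem that is not a direct check. The earlier proofs determine what an observer knows about the keys of all the other users jointly. Ours looks at one other user and one vector. It shifts that vector so that the observer sees exactly the same bits under a different demand.

Shifting unseen randomness is the classical argument behind the one-time pad~\cite{CES}. Writing a demand as a sum of random queries comes from private information retrieval~\cite{CGKS}, whose link with private caching was developed by Gholami et al.~\cite{GWSJC}. No result of the cited papers is used in our proofs.

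Sections~\ref{sec-model} and~\ref{sec-result} give the model and the theorem, and Section~\ref{sec-proof} contains the whole proof. Section~\ref{sec-extension}, which is not needed for Theorem~\ref{th-one}, applies the same argument to every $L<K$ (with more keys when $L\geq K/2+1$) and to a class of linearly coded placements.

\paragraph*{Notations}
We write $[a:b]=\{a,\ldots,b\}$ and $[n]=[1:n]$. Indices of users and cache-nodes are taken modulo $K$. Vectors are binary row vectors, $\oplus$ is their sum, and $\mathbf{e}_n$ is the $n$-th unit vector of $\mathbb{F}_2^N$. The restriction of a vector $F$ to a set of positions $\mathcal{T}$ is $F|_{\mathcal{T}}$.

\section{System Model}
\label{sec-model}
We use the $(K,L,M,N)$ model of~\cite{LWCC}. The server holds independent files $W_1,\ldots,W_N$ of $B$ bits each. We regard them as the rows of an $N\times B$ matrix $\mathbf{W}$, so that $W_n=\mathbf{e}_n\mathbf{W}$. There are $K$ cache-nodes $C_1,\ldots,C_K$ and $K$ users $U_1,\ldots,U_K$.

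{\bf Placement phase.} Cache-node $C_k$ stores $MB$ bits, computed from $\mathbf{W}$ and a random variable $V_k$ drawn by the server. User $U_k$ reads $C_k,\ldots,C_{k+L-1}$, whose joint content is denoted by $\mathcal{Z}_{U_k}$.

{\bf Delivery phase.} User $U_k$ requests $W_{d_k}$. The demand vector $\mathbf{d}=(d_1,\ldots,d_K)$, the library $\mathbf{W}$ and the tuple $(V_1,\ldots,V_K)$ are mutually independent. The server broadcasts a function $X$ of these three. Every user must decode,
\begin{equation}
H(W_{d_k}\mid X,d_k,\mathcal{Z}_{U_k})=0,\quad \forall k\in[K].
\label{eq-decode}
\end{equation}
The scheme is \emph{private} if, in addition,
\begin{equation}
I(\mathbf{d}_{-j};X,\mathcal{Z}_{U_j}\mid d_j)=0,\quad \forall j\in[K],
\label{eq-privacy}
\end{equation}
where $\mathbf{d}_{-j}$ is $\mathbf{d}$ without its $j$-th entry.

The load is the length of $X$ divided by $B$. As in~\cite{LWCC,NR}, it is measured for large files, so a header whose length does not depend on $B$ is not counted.

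\section{Main Result}
\label{sec-result}
\begin{theorem}[Liang et al.~\cite{LWCC}]
\label{th-one}
Let $L<K/2+1$, and consider a non-private $(K,L,M',N)$ scheme of load $R$ with the following properties.
\begin{itemize}
\item {\bf Requirement 1:} No bit is stored twice within $L$ neighbouring cache-nodes.
\item {\bf Requirement 2:} The placement is identically uncoded: each cache-node stores the same bit positions of every file.
\item {\bf Requirement 3:} The delivery handles the $K$ requests as $K$ independent files.
\end{itemize}
Then there is a private $(K,L,M,N)$ scheme with
$$M=M'+2\left(1-\frac{LM'}{N}\right)$$
which has load $R$ and the same sub-packetization level. Its broadcast consists of $RB$ bits and a header of $KN$ bits.
\hfill$\square$
\end{theorem}

Written out, Requirement~3 says that the broadcast is a function $f(F_1,\ldots,F_K)\in\mathbb{F}_2^{RB}$ of the $K$ requested files, and that $U_k$ recovers $F_k$ from it and from the bits of $F_1,\ldots,F_K$ in the positions stored by its cache-nodes. Independent files can take any values, so this decoding succeeds for all $F_1,\ldots,F_K\in\mathbb{F}_2^B$. This is the sense in which the requirement is used in~\cite{LWCC}.

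For example, as noted in~\cite{LWCC}, the scheme of Cheng et al.~\cite{CLWZG} meets the three requirements with $M'=Nt/K$ and $R=(K-tL)/(t+1)$ for $t\in[\lfloor K/L\rfloor]$. For $L<K/2+1$, the theorem gives this load privately at $M=(N-2L)t/K+2$.

\section{Proof of Theorem~\ref{th-one}}
\label{sec-proof}
Each requested file is written as a sum of three linear combinations of the files. The user's first cache-node supplies one, its last cache-node another, and the broadcast the third.

\subsection{Placement Phase}
Keep the given placement, and let $\mathcal{T}_k\subseteq[B]$ be the set of positions stored by none of the cache-nodes of $U_k$. By Requirements~1 and~2, these cache-nodes store $L$ disjoint sets of $M'B/N$ positions, so $|\mathcal{T}_k|=(1-LM'/N)B$.

The server draws $2K$ independent uniform vectors $\mathbf{a}_k,\mathbf{b}_k\in\mathbb{F}_2^N$, $k\in[K]$, and stores the two \emph{keys} of $U_k$,
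\begin{equation}
(\mathbf{a}_k\mathbf{W})|_{\mathcal{T}_k}\ \text{in } C_k,
\qquad
(\mathbf{b}_k\mathbf{W})|_{\mathcal{T}_k}\ \text{in } C_{k+L-1}.
\label{eq-keys}
\end{equation}
Thus $V_k=(\mathbf{a}_k,\mathbf{b}_{k-L+1})$. Each cache-node receives two keys, which gives the stated $M$.

\subsection{Delivery Phase}
The server computes
\begin{equation}
\mathbf{q}_k=\mathbf{e}_{d_k}\oplus\mathbf{a}_k\oplus\mathbf{b}_k,\quad k\in[K],
\label{eq-q}
\end{equation}
and broadcasts the $KN+RB$ bits
\begin{equation}
X=\big(\mathbf{q}_1,\ldots,\mathbf{q}_K,\ f(\mathbf{q}_1\mathbf{W},\ldots,\mathbf{q}_K\mathbf{W})\big).
\label{eq-X}
\end{equation}
User $U_k$ knows the columns of $\mathbf{W}$ outside $\mathcal{T}_k$, so it knows $W_{d_k}$ and every $\mathbf{q}_i\mathbf{W}$ outside $\mathcal{T}_k$. By Requirement~3 it recovers $\mathbf{q}_k\mathbf{W}$. By~\eqref{eq-q}, adding its two keys gives $W_{d_k}$ on $\mathcal{T}_k$, so~\eqref{eq-decode} holds. The new operations only add packets with the same index in different files, so the sub-packetization level is unchanged.

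\subsection{Privacy}
\label{sec-privacy}
Fix the library, an observer $U_j$ and an index $k\neq j$. Cache-node $C_k$ is read by $U_{k-L+1},\ldots,U_k$, and $C_{k+L-1}$ is read by $U_k,\ldots,U_{k+L-1}$. The hypothesis on $L$ says that $2L-1\leq K$, so only $U_k$ is on both lists. Hence $U_j$ cannot read at least one of the keys in~\eqref{eq-keys}. Choose one such key.

Now change the demand of $U_k$ from $d_k$ to $d'_k$, and add $\mathbf{e}_{d_k}\oplus\mathbf{e}_{d'_k}$ to the vector, $\mathbf{a}_k$ or $\mathbf{b}_k$, that defines the chosen key. The two changes cancel in~\eqref{eq-q}, so $X$ is unchanged. Only the chosen key can change in the cache-nodes, so $\mathcal{Z}_{U_j}$ is unchanged. Adding a constant to one vector preserves the uniform distribution of the $2K$ vectors. Therefore $(X,\mathcal{Z}_{U_j})$ has the same distribution under the two demand vectors.

Changing the entries of $\mathbf{d}_{-j}$ one at a time shows that this distribution depends on $\mathbf{d}$ only through $d_j$. This stays true after averaging over the library, which is independent of $\mathbf{d}$. That is~\eqref{eq-privacy}, and Theorem~\ref{th-one} is proved.
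\hfill$\blacksquare$

\medskip
Since the library was fixed throughout, privacy holds even against an observer who knows all the files, as it does in~\cite{NR}. We illustrate the shift on the small network used in~\cite{LWCC,NR}.

\begin{example}\rm
Let $K=N=3$, $L=2$ and $M'=1$, where $C_c$ stores the $c$-th third of every file. Write $\mathbf{W}^{(c)}$ for the corresponding columns of $\mathbf{W}$. After the keys are added, the contents are
\begin{align*}
C_1:&\quad \mathbf{W}^{(1)},\ \mathbf{a}_1\mathbf{W}^{(3)},\ \mathbf{b}_3\mathbf{W}^{(2)},\\
C_2:&\quad \mathbf{W}^{(2)},\ \mathbf{a}_2\mathbf{W}^{(1)},\ \mathbf{b}_1\mathbf{W}^{(3)},\\
C_3:&\quad \mathbf{W}^{(3)},\ \mathbf{a}_3\mathbf{W}^{(2)},\ \mathbf{b}_2\mathbf{W}^{(1)},
\end{align*}
so $M=5/3$. The server sends $\mathbf{q}_1,\mathbf{q}_2,\mathbf{q}_3$ and
$$\mathbf{q}_1\mathbf{W}^{(3)}\oplus\mathbf{q}_2\mathbf{W}^{(1)}\oplus\mathbf{q}_3\mathbf{W}^{(2)},$$
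so $R=1/3$. To pass from $\mathbf{d}=(1,2,3)$ to $(1,1,3)$, add $\mathbf{e}_2\oplus\mathbf{e}_1$ to $\mathbf{b}_2$. To continue to $(1,1,1)$, add $\mathbf{e}_3\oplus\mathbf{e}_1$ to $\mathbf{a}_3$. Neither step alters $C_1$, $C_2$ or the broadcast, so $U_1$ cannot tell the three demand vectors apart.
\hfill$\square$
\end{example}

\section{Extension to Larger $L$ and Coded Placement}
\label{sec-extension}
The privacy argument needs only that every other user misses some key of $U_k$. It does not use the form of the original placement. This leads to the following statement. Its uncoded case is~\cite[Corollary~1]{NR}, and the choice of cache-nodes in the proof is taken from~\cite[Lemma~1]{NR}.

\begin{theorem}
\label{th-two}
Let $L<K$ and $\omega=\lceil (K-1)/(K-L)\rceil$. Consider a non-private $(K,L,M',N)$ scheme of load $R$ in which $C_c$ stores $\mathbf{W}\mathbf{G}_c$ for a fixed binary $B\times(M'B/N)$ matrix $\mathbf{G}_c$, and the broadcast is a function $f$ of the $K$ requested files. Suppose that for every $k\in[K]$:
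\begin{itemize}
\item the matrix $[\mathbf{G}_k\ \cdots\ \mathbf{G}_{k+L-1}]$ has full column rank;
\item for all $F_1,\ldots,F_K\in\mathbb{F}_2^B$, user $U_k$ recovers $F_k$ from $f(F_1,\ldots,F_K)$ and the products $F_i\mathbf{G}_c$, where $i\in[K]$ and $c\in[k:k+L-1]$.
\end{itemize}
Then there is a private scheme with $M=M'+\omega(1-LM'/N)$ and load $R$, with a header of $KN$ bits.
\hfill$\square$
\end{theorem}

\begin{proof}
Complete the columns of $[\mathbf{G}_k\ \cdots\ \mathbf{G}_{k+L-1}]$ to a basis by unit vectors, and let $\mathcal{T}_k$ be the set of their positions. Then $|\mathcal{T}_k|=(1-LM'/N)B$, and any $F\in\mathbb{F}_2^B$ is determined by $F|_{\mathcal{T}_k}$ and $F\mathbf{G}_k,\ldots,F\mathbf{G}_{k+L-1}$.

For $s\in[\omega]$ put $\ell_s=\min\{(s-1)(K-L),\,L-1\}$. Draw independent uniform vectors $\mathbf{a}_{k,s}\in\mathbb{F}_2^N$, and store $(\mathbf{a}_{k,s}\mathbf{W})|_{\mathcal{T}_k}$ in $C_{k+\ell_s}$. Each cache-node receives $\omega$ keys. Broadcast~\eqref{eq-X} with
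$$\mathbf{q}_k=\mathbf{e}_{d_k}\oplus\mathbf{a}_{k,1}\oplus\cdots\oplus\mathbf{a}_{k,\omega}.$$
User $U_k$ computes the products $\mathbf{q}_i\mathbf{W}\mathbf{G}_c$ from its cache-nodes, recovers $\mathbf{q}_k\mathbf{W}$, and adds its keys to get $W_{d_k}|_{\mathcal{T}_k}$. Together with the cached products $W_{d_k}\mathbf{G}_c$, this determines $W_{d_k}$.

Cache-node $C_{k+\ell_s}$ is missed by the users $U_{k+i}$ with $i\in[\ell_s+1:\ell_s+K-L]$. These intervals cover $[K-1]$, because $\ell_1=0$, $\ell_{s+1}-\ell_s\leq K-L$ and $\ell_\omega=L-1$. So every other user misses a key of $U_k$, and the shift of Section~\ref{sec-privacy}, applied to the vector of that key, proves~\eqref{eq-privacy}.
\end{proof}

\section{Conclusion}
\label{sec-conclusion}
We proved the transformation theorem of Liang et al.\ under its original hypotheses. With the keys of Namboodiri and Rajan, privacy follows from a symmetry: changing another user's demand and shifting one vector leaves everything the observer sees unchanged. The same argument gives Theorem~\ref{th-two}. We make no claim that the memory overhead in either theorem is the smallest possible.

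\end{document}
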